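\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath, amsthm, amssymb, mathtools}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\fix}{\mathrm{Fix}}
\newcommand{\qandq}{\quad \text{and} \quad}

\begin{document}

\title[Fixed points of nowhere coexpanding functions]{A short proof of the fixed point theorem for nowhere coexpanding functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cook, Hammerlindl and Tucker proved that the fixed points of a nowhere coexpanding function without critical points either form an interval or number at most three. We deduce this from the sign of a single derivative. The proof works under weaker hypotheses, and the same computation gives their extension of Singer's theorem.
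\end{abstract}

\maketitle

\section*{Lead paragraph}

{\bfseries
An increasing function with negative Schwarzian derivative has at most three fixed points. This is a consequence of the minimum principle of \cite{singer}; see \cite{demelo} for the general theory and \cite{correa} for a recent discussion. \cite{cook} extended the bound to a class $\F$ of $C^1$ functions, in which a whole interval of fixed points may also occur. Their proof has two halves. One rests on a minimum principle, and the other on a comparison theorem for differential inequalities. Here we use neither. We observe that if $p$ is a fixed point with $f'(p) \geq 1$, then the remaining fixed points are the zeros of a function which is monotone on each side of $p$. Applying this observation twice proves the theorem.
\par}

\section{Statement of main results}

We begin with the definitions of \cite{cook}. Let $I \subset \R$ be an interval. For a differentiable injective function $f : I \to \R$ and distinct points $x, y \in I$, write
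\[
\chi_f(x, y) \coloneqq f'(x) f'(y) \left( \frac{x - y}{f(x) - f(y)} \right)^2.
\]
By Rolle's theorem, a differentiable function is injective on any interval free of critical points. A $C^1$ function $f : \R \to \R$ is {\bf nowhere coexpanding} if $\chi_f(x, y) \leq 1$ whenever $x \neq y$ lie together in such an interval. We write $\F$ for the class of these functions, and $\fix(f)$ for the set of fixed points of $f$. Our aim is a short proof of the main theorem of \cite{cook}:

\begin{theorem} \label{thm:fix}
Let $f \in \F$ be a function without critical points. Then $\fix(f)$ is a closed interval or contains at most three points.
\end{theorem}

The proof does not need $f'$ to be continuous, and it uses the bound on $\chi_f$ only when one of the two points is fixed. We therefore obtain Theorem \ref{thm:fix} as a special case of the following:

\begin{theorem} \label{thm:general}
Let $f : I \to \R$ be differentiable and injective. Suppose that $\chi_f(p, x) \leq 1$ for every fixed point $p$ with $f'(p) \geq 1$ and every $x \in I \setminus \{p\}$. Then $\fix(f)$ is an interval, closed in $I$, or contains at most three points.
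\end{theorem}

The same method recovers the extension of Singer's theorem given in Theorem 3 of \cite{cook}. The {\bf basin} of a point $p$ of period $n$ is the set of $x$ such that $f^{nk}(x) \to p$ as $k \to \infty$, and the {\bf immediate basin} is the component of this set containing $p$. We call $p$ {\bf topologically attracting} if it is an interior point of its basin.

\begin{theorem} \label{thm:critical}
Let $p$ be a topologically attracting periodic point of $f \in \F$. If the immediate basin of $p$ is bounded, then the orbit of $p$ attracts a critical point of $f$.
\end{theorem}

Section \ref{sec:fixed} proves these theorems using only elementary calculus. Section \ref{sec:examples} gives two examples, and Section \ref{sec:conclusions} compares the argument with earlier work.

\section{Fixed points on either side of a fixed point} \label{sec:fixed}

In this section, we prove one lemma and deduce all three theorems from it. A fixed point $p$ of $f$ splits the other fixed points into the sets
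\[
L_p \coloneqq \fix(f) \cap (-\infty, p) \qandq R_p \coloneqq \fix(f) \cap (p, \infty),
\]
either of which may be empty. The lemma develops an inequality from the proof of Lemma 10 of \cite{cook}.

\begin{lemma} \label{lem:sides}
Let $f$ be as in Theorem \ref{thm:general}. If $p$ is a fixed point with $f'(p) \geq 1$, then $L_p$ and $R_p$ are connected.
\end{lemma}

\begin{proof}
As $f$ is injective, the function
\[
\varphi(x) \coloneqq \frac{1}{f(x) - p} - \frac{1}{x - p}
\]
is defined on $I \setminus \{p\}$, and its zeros are the fixed points other than $p$. Since $\chi_f(p, x) \leq 1 \leq f'(p)$,
\begin{equation} \label{eqn:monotone}
\varphi'(x) = \frac{1}{(x - p)^2} - \frac{f'(x)}{(f(x) - p)^2}
= \frac{1}{(x - p)^2} \left( 1 - \frac{\chi_f(p, x)}{f'(p)} \right) \geq 0.
\end{equation}
Thus $\varphi$ is monotone on each side of $p$, and so its zeros on each side form a connected set.
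\end{proof}

The main theorem follows directly.

\begin{proof}[Proof of Theorems \ref{thm:fix} and \ref{thm:general}]
Suppose $f$ has at least four fixed points, and let $a < b$ be two of them. We first find a fixed point $p$ with $f'(p) \geq 1$. If $f'(a) \geq 1$, take $p = a$. Otherwise $f(x) < x$ just to the right of $a$, so there is a first fixed point $p$ in $(a, b]$. Then $f(x) < x$ throughout $(a, p)$, which gives $f'(p) \geq 1$.

One of $L_p$ and $R_p$ contains two points, so by Lemma \ref{lem:sides} it contains a non-empty open interval $J$. Pick $q \in J$. Then $f'(q) = 1$, so by Lemma \ref{lem:sides} again, $L_q$ and $R_q$ are intervals. Both meet $J$, and therefore $\fix(f) = L_q \cup J \cup R_q$ is an interval. It is closed in $I$ because $f$ is continuous.
\end{proof}

We turn to Theorem \ref{thm:critical}. The reduction to an increasing function with three fixed points is the usual one, going back to \cite{singer}. Lemma \ref{lem:sides} then takes the place of the minimum principle.

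\begin{proof}[Proof of Theorem \ref{thm:critical}]
Let $n$ be the period of $p$. The basin is open, being the union of the preimages of its interior under the iterates of $f^n$. Hence the immediate basin is a bounded interval $(a, b)$ whose endpoints lie outside the basin. It follows that $f^n$ maps $(a, b)$ into itself and $\{a, b\}$ into itself.

Assume the orbit of $p$ attracts no critical point of $f$. By the chain rule, no iterate of $f$ has a critical point in $(a, b)$. So $f^n$ is strictly monotone on $[a, b]$, and the restriction $g$ of $f^{2n}$ to $[a, b]$ is strictly increasing and fixes $a$ and $b$. Every orbit of $g$ in $(a, b)$ converges to $p$. Therefore $\fix(g) = \{a, p, b\}$, with $g(x) > x$ on $(a, p)$ and $g(x) < x$ on $(p, b)$. In particular, $g'(a) \geq 1$ and $g'(b) \geq 1$.

Thus $g$ has no critical points in $[a, b]$, and $f$ has none in the intervals $f^k([a, b])$ for $0 \leq k < 2n$. For distinct $x, y \in [a, b]$, the chain rule gives
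\[
\chi_g(x, y) = \prod_{k = 0}^{2n - 1} \chi_f \big( f^k(x), f^k(y) \big) \leq 1,
\]
since each factor lies in $(0, 1]$. Lemma \ref{lem:sides}, applied to $g$ at $a$, now says that $R_a = \{p, b\}$ is connected. This is a contradiction.
\end{proof}

\section{Examples} \label{sec:examples}

In this section, we give two examples, neither of which is needed for the proofs. The first shows that Theorem \ref{thm:general} applies to functions outside $\F$.

\begin{example} \label{eg:outside}
Define functions on $\R$ by
\[
\psi(x) \coloneqq \int_0^x \frac{\sin^2 t}{1 + t^2} \, dt \qandq f(x) \coloneqq \frac{2x}{1 + x \psi(x)}.
\]
Here $x \psi(x)$ is even, and increases strictly from $0$ to $\infty$ on $[0, \infty)$. We compute
\[
f'(x) = \frac{2 \, (1 - x^2 \psi'(x))}{(1 + x \psi(x))^2} > 0 \qandq \chi_f(0, x) = 1 - x^2 \psi'(x) \leq 1.
\]
The fixed points of $f$ are $0$ and the two solutions of $x \psi(x) = 1$, and at the latter two we have $f' \leq 1/2$. Hence $f$ satisfies the hypotheses of Theorem \ref{thm:general}.

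Now let $\delta \coloneqq \psi(2\pi) - \psi(\pi)$, so that $0 < \delta < \int_\pi^{2\pi} t^{-2} \, dt = 1/(2\pi)$. As $\psi'$ vanishes at $\pi$ and $2\pi$, substitution gives $\chi_f(\pi, 2\pi) = (1 - 2\pi\delta)^{-2} > 1$. Thus $f \notin \F$.
\end{example}

Since $\F$ contains the identity, its members can only obey a non-strict {\bf minimum principle}: on a compact interval free of critical points, $|f'|$ attains its minimum at an endpoint. The second example shows that this principle does not by itself give the dichotomy above. This is why the classical proof for negative Schwarzian derivative does not simply carry over.

\begin{example} \label{eg:minimum}
Define a $C^1$ function on $[-1, 1]$ by
\[
f(x) \coloneqq \begin{cases}
x, & x \leq 0, \\
x + \tfrac{1}{2} x^2 (1 - x), & x \geq 0.
\end{cases}
\]
Its derivative is positive, non-decreasing on $[-1, 1/3]$ and decreasing on $[1/3, 1]$, so the minimum principle holds. However, $\fix(f) = [-1, 0] \cup \{1\}$.
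\end{example}

\section{Conclusions} \label{sec:conclusions}

The only earlier proof of Theorem \ref{thm:fix} that we know of is that of \cite{cook}, whose results we number as in the arXiv version. When $\fix(f)$ has empty interior, they prove a minimum principle for $f'$, deduce that a fixed point lying between two others is expanding, and then count (Lemmas 7, 8 and 9). When $\fix(f)$ has an interior point, they move it to the origin (Lemma 5), derive the inequality $f'(x) \leq (f(x)/x)^2$, and appeal to uniqueness and comparison results for differential equations (Lemma 10).

That inequality was our starting point, and \eqref{eqn:monotone} is the same inequality with its variables separated. In this form it requires no theory of differential equations. We also use it at any fixed point with $f'(p) \geq 1$, and not just at interior points of $\fix(f)$. As a result it yields the bound of three as well, and the first half of the original proof is no longer needed.

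Other standard tools in this area are the convexity of $|f'|^{-1/2}$ and the expansion of cross-ratios; see \cite{demelo}, \cite{webb} and Appendix B of \cite{bonifant}. The last of these also proves the inequality $f'(0) f'(1) < 1$ for increasing diffeomorphisms of $[0, 1]$ with negative Schwarzian derivative. To reach Theorem \ref{thm:fix} with either tool, one must first derive it for $C^1$ functions from the bound on $\chi_f$, and then treat the case of equality. Lemma \ref{lem:sides} works directly from the definition, and Example \ref{eg:outside} shows that it asks strictly less of $f$.

The function $\varphi$ is itself classical. When $f'(p) = 1$, its formula is, up to sign, that of Julia's reduction of a Pick function; see Section 3 of \cite{agler}. Comparing $\varphi$ with a constant amounts to comparing $f$ with a M\"obius transformation fixing $p$, and comparisons of this kind are familiar for functions with negative Schwarzian derivative \citep{liz}. Our contribution is to notice that the monotonicity of this one function is enough to classify the fixed points.

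\end{document}
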